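# Control of Linear Systems under Cyber-Attacks of Unknown Class: an Exact Harmonic Bound from Pairs of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The harm that cyber-attacks can do to a vehicle platoon is often assessed one attack class at a time, although the controller is not told which class it faces. This paper determines the worst-case cost of that ignorance. It considers discrete-time linear plants with a known response to the control input, and measures harm by a lower semicontinuous seminorm such as peak or energy. If every pair out of $M$ arbitrary classes can be handled with harm $\lambda$, then one controller, using exact consistency tests, handles all classes with harm at most $2(H_M-1)\lambda$, where $H_M$ is the harmonic number. For every $M\ge3$ this factor is attained by a high-order time-invariant plant in which one of $M$ vector-valued sensors is attacked. The exact factor is also found for larger groups of classes. For attacks on $s$ out of $p\ge64s$ vector-valued sensors, the worst-case loss relative to controllers that discard $2s$ sensors has order $s\log(p/s)$ for peak harm, and the square root of this for energy. A two-car platoon shows that single classes give no bound at all.

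## I. Introduction

In Cooperative Adaptive Cruise Control (CACC), a car relies on its own sensors and on messages from its predecessor. An attacker who alters these signals can steer the car, so the purpose of attack detection is ultimately to limit physical harm.

Keijzer and Ferrari [1] studied a sliding mode observer for a platoon in which the communication and all local sensors are attacked together. They sorted the attacks into three classes and assessed the undetected harm within each by simulation. This leaves a basic question open. The attacker selects the class, and the defender learns about that choice only after acting on corrupted data. What does a class-by-class analysis say about the harm that the best defence must accept?

Attack impact has been studied extensively for given detector and controller structures [2]–[6]. For attacks on an unknown set of $s$ sensors, Fawzi et al. [7] characterized exact state recovery and proved a separation principle for noiseless stabilization. The closest work is that of Nakahira and Mo [8]. They showed that bounded estimation error is possible exactly when the plant stays detectable without any $2s$ sensors. With $M$ candidate attack sets, their peak error bound has no factor growing with $M$, and their energy bound has a factor $\sqrt{\log M}$. These bounds concern estimates, which can be replaced once found wrong. A wrong control input stays in the plant.

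This paper makes the following contributions, for linear plants with a known input response and seminorm harm:

- The least harm against $M$ arbitrary classes, before and after detection, is shown to be at most $2(H_M-1)$ times the least harm against the worst pair. This constant, and its analogue for groups of $k$ classes, is the best possible over all such plants.
- For sparse attacks on vector-valued sensors, upper and lower bounds of matching order are obtained for peak and energy harm when $p\ge64s$.
- The controller is extended to unknown disturbance bounds. It can also leave a given cooperative controller unchanged in healthy operation.
- For the platoon of [1], two classes of unbounded attacks are exhibited that are each manageable while their union is not.

Several ingredients are borrowed. Discarding refuted hypotheses is the principle of unfalsified control [9], and averaging over the remaining ones appears in [8]. Controller resets are used for stable switching in [10]. The harmonic counting argument comes from online algorithms [11], [12], and the binary-tree adversary from online learning [13]. To the author's knowledge, the reduction of closed-loop harm to pairs, its exact constant and the matching plants are new.

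## II. Platoon Model and Attack Classes

Throughout, $[m]=\{1,\dots,m\}$ and $H_m=\sum_{i=1}^m1/i$.

### A. Sampled CACC Model

Following [1], each car satisfies $\dot p=v$ and $\dot v=a$. From the perspective of car $i$,

$$\tau_i\dot a_i=-a_i+u_i,\qquad \hat\tau_{i-1}\dot a_{i-1}=-a_{i-1}+u_{i-1}+\eta, \tag{1}$$

where $|\eta|\le\bar\eta$ is the model uncertainty. Here $u_{i-1}$ has a known bound, the initial states are known, and $u_i$ is held constant between periodic samples.

At each sample, car $i$ receives five signals: the message $u_{i-1}$, the distance, the relative velocity $v_{i-1}-v_i$, its own velocity and its own acceleration. The measurements carry noise bounded by $\bar\zeta$. The spacing error $e_i$ is the distance minus $r+h_{\rm ref}v_i$, where $r$ is the standstill distance and $h_{\rm ref}$ the time headway.

### B. Attacker Capabilities

The attacker adds signals to the received data. A *scenario* $\omega$ specifies the initial state and all disturbance, noise and attack signals. A *class* is any nonempty set of scenarios. It may, for example, specify the attacked channels, the shape of the attack or the predecessor's time constant.

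The defender knows classes $\Omega_1,\dots,\Omega_M$, which may overlap, and knows that $\omega\in\Omega=\bigcup_j\Omega_j$.

### C. General System

By superposition, the received data $y$ and a performance output $z$ have the form

$$y=\bar y(\omega)+G_yu,\qquad z=\bar z(\omega)+G_zu. \tag{2}$$

All signals are vector sequences indexed by $t=0,1,\dots$, and $z$ may include $u$. The maps $\bar y$ and $\bar z$ are arbitrary. The following assumptions hold throughout.

**Assumption 1.** $G_y$ and $G_z$ are linear, known and independent of $\omega$. The map $G_y$ is strictly causal and $G_z$ is causal.

**Assumption 2.** The harm $\|z\|\in[0,\infty]$ is a seminorm. If $z^n_t\to z_t$ for every $t$, then $\|z\|\le\liminf_n\|z^n\|$.

For the platoon, Assumption 1 says that a car knows its own dynamics, as in [1]. Assumption 2 covers the *peak* $\sup_t|z_t|_\infty$ and the *energy* $(\sum_t|z_t|_2^2)^{1/2}$.

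A *controller* is any causal map from $y$ to $u$, so it includes any detector and fallback logic. Since $\bar y=y-G_yu$ can be computed online, controllers correspond one-to-one to causal maps $u=Q(\bar y)$. This is the standard use of purified outputs [14].

**Definition 1.** The harm of $Q$ on a class $\Omega'$ is

$$\sup_{\omega\in\Omega'}\|\bar z(\omega)+G_zQ(\bar y(\omega))\|.$$

Its infimum over all controllers is $V(\Omega')$. Furthermore,

$$V_k=\max_{J\subset[M],\,|J|=k}V\Big(\bigcup_{j\in J}\Omega_j\Big).$$

Thus $V_1$ is the least harm when the class is announced, and $V_M$ is the least harm when it is not. Controllers are deterministic, so these values also cover attackers who react to the closed loop.

## III. Handover Method

In this section a controller for all classes is assembled from controllers for small groups of classes.

### A. Changing Controllers

**Definition 2.** A class is *consistent* at time $t$ if one of its scenarios produces the observed $\bar y_0,\dots,\bar y_t$. Otherwise it is *refuted*. Every class is consistent at $t=-1$.

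This is the model invalidation test [15]. A refuted class stays refuted, and a class containing the true scenario is never refuted.

**Lemma 1.** Let $Q$ and $Q'$ have harm at most $\lambda$ and $\lambda'$ on a class $\Omega'$.

1. If $\Omega'$ is consistent at time $t-1$, there is a sequence $d$, determined by the data before $t$, that equals $Q(\bar y)-Q'(\bar y)$ before $t$ and satisfies $\|G_zd\|\le\lambda+\lambda'$.
2. If $\Omega'$ is never refuted, then $\|G_z(Q(\bar y)-Q'(\bar y))\|\le\lambda+\lambda'$.

*Proof.* Choose a scenario in $\Omega'$ that matches the data before $t$, with signals $\bar y^\circ$ and $\bar z^\circ$. Set $d=Q(\bar y^\circ)-Q'(\bar y^\circ)$. Causality gives the agreement before $t$. The norm bound follows from

$$G_zd=\big(\bar z^\circ+G_zQ(\bar y^\circ)\big)-\big(\bar z^\circ+G_zQ'(\bar y^\circ)\big).$$

For statement 2, note that $G_zd$ equals $G_z(Q(\bar y)-Q'(\bar y))$ before $t$. Let $t\to\infty$ and use Assumption 2. ∎

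The true scenario need not belong to $\Omega'$. An explanation that has just been proven false still shows how to undo the inputs applied while it was believed.

### B. Controller Design

Fix $2\le k\le M$. For each $k$-set $J\subset[M]$, let $Q_J$ have harm at most $\lambda$ on $\bigcup_{j\in J}\Omega_j$. First consider a randomized rule. It starts with a uniformly drawn $J$ and a correction sequence $c=0$. At each time $t$:

1. If every class in $J$ is refuted, a *handover* takes place.
   - Select $j\in J$ that was consistent at $t-1$.
   - Let $m$ be the number of classes consistent at $t$. Form $J'$ from $j$ and a uniformly drawn set of $\min(k-1,m)$ consistent classes. If needed, pad $J'$ to size $k$ with refuted classes.
   - Take $d$ from Lemma 1 for $Q_J$, $Q_{J'}$ and $\Omega_j$. Replace $c$ by $c+d$ and $J$ by $J'$.
2. The input is $u_t=Q_J(\bar y)_t+c_t$.

If all $M$ classes are refuted, which no scenario in $\Omega$ causes, handovers stop. By Lemma 1, a handover does not change $Q_J(\bar y)+c$ before $t$. Hence the current $J$ and $c$ always satisfy

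$$u=Q_J(\bar y)+c\quad\text{at all times up to the present.} \tag{3}$$

The *handover controller* applies the mean of this input over the draws. This is a finite average of causal functions of $\bar y$, and hence a deterministic controller. By convexity, its harm in each scenario is at most the mean harm of the randomized rule.

### C. Counting Handovers

Define $g$ and $\psi$ by induction on $m$. Set $g(0)=0$, and

$$\psi(m,q)=\mathbb E\,g(\min I-1)\quad(1\le q\le m),\qquad g(m)=1+\psi(m,k-1)\quad(m\ge1),$$

where $I$ is a uniform $q$-subset of $[m]$. Set also $\psi(m,0)=g(m)$, and $\psi(m,q)=0$ for $q>m$. The constant of interest is

$$C(M,k)=1+2\psi(M,k). \tag{4}$$

**Lemma 2.** The following statements hold.

1. $g$ is nondecreasing, and $\psi(m,q)$ is nonincreasing in $q$.
2. For $m\ge1$, $\psi(m,0)-\psi(m,k-1)=1$ and $\psi(m,1)-\psi(m,k)\le1$.
3. For $1\le q\le m$,
$$\psi(m,q)=\tfrac qm\,\psi(m-1,q-1)+\big(1-\tfrac qm\big)\psi(m-1,q).$$
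4. For $k=2$, $g(m)=H_m$ and $\psi(M,2)=H_M-\frac32$. Hence $C(M,2)=2(H_M-1)$.

*Proof.* 1) The probability $\Pr(\min I>i)=\binom{m-i}{q}/\binom mq$ is nondecreasing in $m$ and nonincreasing in $q$. If $g$ is nondecreasing up to $m\ge1$, it follows that $\psi(m+1,k-1)\ge\psi(m,k-1)$, so $g(m+1)\ge g(m)$. The induction starts from $g(1)=1$. Monotonicity in $q$ follows, using also $\psi(m,1)\le g(m)$.

2) The equality is the definition of $g$. If $m\le k$, then $g(i)\le1$ for $i<m$, so $\psi(m,1)\le1$. Otherwise, draw a $k$-set $I$ one element at a time. Suppose the first element is $i+1$ and $q\le k-1$ of the others lie in $[i]$. The conditional mean of $g(\min I-1)$ is then

$$\psi(i,q)\ge\psi(i,k-1)\ge g(i)-1.$$

Averaging gives $\psi(m,k)\ge\psi(m,1)-1$.

3) Condition on whether $m\in I$.

4) The recursion $g(m)=1+\frac1m\sum_{i<m}g(i)$ is solved by $H_m$, so $\psi(m,1)=H_m-1$. Starting from $\psi(2,2)=0$, statement 3 gives $\psi(m,2)=H_m-\frac32$ by induction. ∎

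## IV. Guaranteed Bounds on the Harm

In this section the main bound is proven. It is then adapted to energy harm and to unknown disturbance bounds.

**Theorem 1.** Consider system (2) and $2\le k\le M$. The handover controller has harm at most $C(M,k)\lambda$ on $\Omega$. Consequently $V_k\le V_M\le C(M,k)V_k$, and in particular

$$V_2\le V_M\le2(H_M-1)\,V_2.$$

*Proof.* Fix $\omega\in\Omega_l$. As $\bar y(\omega)$ does not depend on the input, the refutation times do not depend on the draws. Give class $l$ rank 1 and rank the others by decreasing refutation time, breaking ties arbitrarily. At each time the consistent classes form an initial segment of this ranking.

There are fewer than $M$ handovers. Let $J$ and $c$ be the final values. Let $N$ be the number of handovers, increased by one if $l\notin J$. By (3),

$$z=\big(\bar z+G_zQ_J(\bar y)\big)+G_zc.$$

Each handover adds at most $2\lambda$ to $\|G_zc\|$. If $l\in J$, the first term has norm at most $\lambda$. Otherwise some $j\in J$ is never refuted. Statement 2 of Lemma 1 then compares $Q_J$ with a controller whose set contains $j$ and $l$, and bounds the first term by $3\lambda$. In both cases

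$$\|z\|\le(1+2N)\lambda. \tag{5}$$

It is now shown by induction on $i$ that, if the best rank in the current set is $i+1$, the remaining contribution to $N$ has mean at most $g(i)$.

For $i=0$ the set contains $l$ and the contribution is zero. Let $i\ge1$. If the best-ranked member is never refuted, the contribution is $1\le g(i)$. Otherwise a handover occurs when it is refuted. At that time the consistent classes have ranks $1,\dots,m$ with $1\le m\le i$. The new best rank is the minimum of a uniform subset of $[m]$ of size $\min(k-1,m)$. By induction, the mean contribution is at most

$$1+\psi(m,k-1)=g(m)\le g(i).$$

The initial set is uniform, so $\mathbb EN\le\psi(M,k)$. Averaging (5) proves the first claim. Letting $\lambda\downarrow V_k$ gives the upper bound on $V_M$, and $V_k\le V_M$ holds by definition. ∎

**Corollary 1.** Let $\Omega_0\subset\Omega$ be the healthy class. Let $Q_0$ have harm $\alpha$ on $\Omega_0$, and let $Q$ have harm $\mu$ on $\Omega$. Then some controller coincides with $Q_0$ in every healthy scenario and has harm at most $\alpha+2\mu$ on $\Omega$.

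*Proof.* Run $Q_0$ until $\Omega_0$ is refuted. Then apply $Q(\bar y)+d$, with $d$ from Lemma 1 for $Q_0$, $Q$ and $\Omega_0$. The output differs from that of $Q$ by at most $\alpha+\mu$ in norm. If $\Omega_0$ is never refuted, statement 2 of Lemma 1 gives the same bound. ∎

**Remark 1.** The input response must not depend on the class. Take no data and $z=1+b_j^\top u$ in class $j$, with pairwise linearly independent $b_j\in\mathbb R^2$ and $b_1+b_2+b_3=0$. For peak harm, $V_2=0$ and $V_3=1$.

### A. Energy Harm

**Theorem 2.** For energy harm and $M\ge2$, $V_M\le3\sqrt{\ln M}\,V_2$.

*Proof.* Take $k=2$, $\lambda>V_2$ and $\varepsilon>0$. Let $\mathcal N_t$ be the closure in $\ell_2$ of

$$\{G_zd:\ d\text{ vanishes before }t,\ G_zd\in\ell_2\},$$

and let $P_t$ be the orthogonal projection onto it. These subspaces decrease with $t$. After a handover at time $t$, add to $c$ a sequence vanishing before $t$, chosen so that $G_zc\in\ell_2$ and $\|P_tG_zc\|\le\varepsilon$. This preserves (3) and the distribution of $N$.

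Fix $\omega\in\Omega_l$ and the draws. Denote the handover times by $t_1<\dots<t_n$, the successive pairs by $J_0,\dots,J_n$, and the corrections by $c^0=0,\dots,c^n$. As in Theorem 1, $z\in\ell_2$. Define

$$\Pi_0=\mathrm{Id}-P_{t_1},\qquad\Pi_i=P_{t_i}-P_{t_{i+1}}\quad(0<i<n),\qquad\Pi_n=P_{t_n},$$

or $\Pi_0=\mathrm{Id}$ if $n=0$. These projections are mutually orthogonal, sum to the identity, and satisfy $\|\Pi_iG_zc^i\|\le\varepsilon$.

For $i<n$, choose $j\in J_i$ consistent at time $t_{i+1}-1$. Lemma 1 gives $d$ with $\|G_zd\|\le2\lambda$ such that

$$u'=Q_{\{j,l\}}(\bar y)+d+c^i$$

equals $u$ before $t_{i+1}$. The output $z'=\bar z+G_zu'$ lies in $\ell_2$, so $z-z'\in\mathcal N_{t_{i+1}}$. Therefore

$$\|\Pi_iz\|=\|\Pi_iz'\|\le3\lambda+\varepsilon.$$

The argument for (5) bounds $\|\Pi_nz\|$ by $\lambda+\varepsilon$ if $l\in J_n$, and by $3\lambda+\varepsilon$ otherwise. Hence $\|z\|^2\le(1+9N)(\lambda+\varepsilon)^2$. Finally,

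$$1+9\,\mathbb EN\le1+9\big(H_M-\tfrac32\big)\le9\ln M.$$

Average over the draws, and let $\varepsilon\downarrow0$ and $\lambda\downarrow V_2$. ∎

### B. Unknown Disturbance Bounds

Let each scenario have a size $|\omega|\in[0,\infty)$. Suppose that, within each class, the least size of a scenario matching a finite data record is attained whenever a match exists. This holds for a linear plant with zero initial state, arbitrary attacks on a given set of sensors, and $|\omega|$ the peak or energy of the disturbance.

**Theorem 3.** In this setting, suppose that each pair of classes admits a controller with $\|z\|\le\gamma|\omega|$ on both classes. Then one controller achieves $\|z\|\le(1+8H_M)\gamma|\omega|$ on all of $\Omega$.

*Proof.* Call a class *$b$-consistent* if it contains a matching scenario of size at most $b$. Let $b_t$ be the least $b\in\{0\}\cup\{2^i:i\in\mathbb Z\}$ for which some class is $b$-consistent at time $t$. It exists by the attainment assumption. It is nondecreasing and at most $2|\omega|$. It therefore takes finitely many distinct values, whose sum is at most $4|\omega|$.

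Draw a $b_t$-consistent class uniformly at $t=0$, whenever $b_t$ increases, and whenever the last drawn class ceases to be $b_t$-consistent. After each draw, use a pair controller covering the new class and the previously drawn class, if any. Update $c$ by Lemma 1, applied to the scenarios of the previous class whose size is at most the level $b$ at which it was drawn. This adds at most $2\gamma b$ to $\|G_zc\|$.

The last drawn class stays consistent at its level $b$. Comparing the last controller with one that covers this class and the true class costs at most $2\gamma b$, by statement 2 of Lemma 1.

The harm is thus at most $\gamma|\omega|$ plus $2\gamma b$ for each draw at level $b$. Rank the classes by how long they stay $b$-consistent. The induction in Theorem 1 bounds the mean number of draws at one level by $g(M)=H_M$. Summing over the levels and averaging the inputs proves the claim. ∎

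## V. Worst-Case Attacks

In this section matching lower bounds are constructed. All plants are time-invariant with finite impulse response, and all signals vanish for $t<0$. A sensor may report a vector, all of which can be altered if that sensor is attacked.

### A. One Attacked Sensor

**Theorem 4.** Let $2\le k<M$. There is such a plant with $M$ sensors, disturbances $|w_t|_1\le1$ and peak harm, for which the following statements hold.

1. For any $k$ sensors, some linear time-invariant controller ignores them and has harm at most 1.
2. Every controller has harm at least $C(M,k)$ when one unknown sensor is attacked.

Hence, if $\Omega_j$ is the class of attacks on sensor $j$, then $V_k=1$ and $V_M=C(M,k)$.

*Proof.* **The plant.** Put $D=M-1$. For a permutation $\sigma$ of $[M]$, let $\sigma^{r}=(\sigma_1,\dots,\sigma_r)$ be its prefix of length $r$. For a prefix $\nu$ and a $k$-set $J$, define

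$$\Phi_J(\nu)=\psi\big(M-|\nu|,\ |J\setminus\nu|\big).$$

The disturbance has one component $w^\sigma$ for each permutation. Sensor $j$ reports $w_t^\sigma$ for every $\sigma$ with $\sigma_M=j$. Every sensor also reports the delayed sums

$$W_t^\nu=\sum_{\sigma\text{ extending }\nu}w^\sigma_{t-|\nu|},\qquad0\le|\nu|<D. \tag{6}$$

There is an input $u^{\nu,J}$ whenever $|\nu|<D$ and $J\not\subset\nu$. For each permutation $\pi$ there is an output

$$z_t^\pi=\sum_\sigma F(\pi,\sigma)\,w^\sigma_{t-D}+2\sum_{r=0}^{D-1}\ \sum_{J\not\subset\pi^r}\big[\Phi_J(\pi^{r+1})-\Phi_J(\pi^r)\big]\,u^{\pi^r,J}_{t-D+r}. \tag{7}$$

To define $F(\pi,\sigma)$, let $\ell\le D$ be the first position at which $\pi$ and $\sigma$ differ, with $\ell=D$ if $\pi=\sigma$. Set

$$F(\pi,\sigma)=C(M,k)-2\max_{J\ni\sigma_M}\Phi_J(\pi^\ell).$$

Since $\psi(1,1)=0$, this gives $F(\sigma,\sigma)=C(M,k)$.

**Statement 1.** Let $U$ be the set of ignored sensors. Put $J(\sigma)=U$ if $\sigma_M\in U$. Otherwise let $J(\sigma)$ be any fixed $k$-set containing $\sigma_M$. Apply

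$$u_t^{\nu,J}=\sum_{\sigma\text{ extending }\nu,\ J(\sigma)=J}w^\sigma_{t-|\nu|}.$$

For $J\ne U$, every term is reported by a sensor outside $U$. For $J=U$, the sum equals $W_t^\nu$ minus such terms. The controller therefore does not read $U$.

On substitution into (7), the component $w^\sigma_{t-D}$ appears in the terms $r=0,\dots,\ell-1$. These telescope, and $\Phi_J(\emptyset)=\psi(M,k)$. By (4), its total coefficient in $z_t^\pi$ is

$$1-2\Big(\max_{J\ni\sigma_M}\Phi_J(\pi^\ell)-\Phi_{J(\sigma)}(\pi^\ell)\Big). \tag{8}$$

Let $J$ range over the $k$-sets containing $\sigma_M$. If $\sigma_M$ occurs in $\pi^\ell$, then $0\le|J\setminus\pi^\ell|\le k-1$. If it does not, then $1\le|J\setminus\pi^\ell|\le k$. By statements 1 and 2 of Lemma 2, $\Phi_J(\pi^\ell)$ varies by at most 1 in either case. So (8) lies in $[-1,1]$, and

$$|z_t^\pi|\le|w_{t-D}|_1\le1.$$

**Statement 2.** Draw $\sigma$ uniformly. Let $w_0^\sigma=1$, with all other disturbance values zero. The attacker makes sensor $\sigma_M$ report zero for $w_0^\sigma$. The only nonzero datum at time $r<D$ is then $W_r^{\sigma^r}=1$. For any controller, $u_r$ is thus a function of $\sigma^r$.

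Given $\sigma^r$, the entry $\sigma_{r+1}$ is uniform over the $M-r$ remaining indices. Statement 3 of Lemma 2 gives

$$\mathbb E\big[\Phi_J(\sigma^{r+1})-\Phi_J(\sigma^r)\,\big|\,\sigma^r\big]=0\qquad\text{for }J\not\subset\sigma^r.$$

Every input term in $z_D^\sigma$ therefore has mean zero, so $\mathbb Ez_D^\sigma=C(M,k)$. Some $\sigma$ causes at least this harm.

The values of $V_k$ and $V_M$ now follow from Theorem 1. ∎

The lower bound holds for each value of a random seed, so random excitation of the input cannot reduce the worst-case expected harm either.

**Remark 2.** No fixed group size removes the logarithm. Theorem 1 gives $V_M\le C(M,k)\,C(k,2)\,V_2$, so Theorem 4 implies $C(M,k)\ge(H_M-1)/(H_k-1)$.

**Remark 3.** For estimation with peak error, where $G_z$ is the identity, $V_M=V_2$. At each time and in each component, the estimates acceptable to a consistent class form a closed bounded interval. Pairwise intersecting intervals have a common point. The loss in Theorem 4 thus comes from acting through the plant.

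### B. Several Attacked Sensors

Let any $s\ge1$ out of $p>2s$ sensors be attacked, and let $V$ be the least harm. For a set $U$ of $2s$ sensors, consider the least attack-free harm of controllers that ignore $U$. Let $\beta$ be the largest of these values. Thus $\beta$ is defined by ordinary robust control problems.

**Theorem 5.** For every system (2),

$$V\le2s\ln(ep/s)\,\beta,\qquad\text{and for energy harm}\qquad V\le3\sqrt{s\ln(ep/s)}\,\beta.$$

Conversely, let $p\ge64s$ and $D=\lfloor\frac s3\log_2\frac p{8s}\rfloor$. There are plants with

1. peak harm, disturbances of peak at most 1, $\beta\le2$ and $V\ge D$;
2. energy harm, disturbances of energy at most 1, $\beta\le\sqrt2$ and $V\ge\sqrt D$.

Since $D\ge\frac s{12}\log_2(p/s)$, both upper bounds have the optimal order for $p\ge64s$.

*Proof.* There are $M=\binom ps\le(ep/s)^s$ classes. Any two involve at most $2s$ sensors, so $V_2\le\beta$. The upper bounds follow from Theorems 1 and 2 and $H_M-1\le\ln M$.

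For the lower bounds, put $q=\lceil s/3\rceil$. Greedily choose $s$-sets of sensors whose pairwise intersections have fewer than $q$ elements. Each choice excludes at most $\binom sq\binom{p-q}{s-q}$ sets. The number chosen is therefore at least

$$2^{-s}(p/s)^q\ge\Big(\frac p{8s}\Big)^{s/3}\ge2^D.$$

Label $2^D$ of them as $S_\sigma$, with $\sigma\in\{-1,1\}^D$. Any three cover at least $3s-3(q-1)>2s$ sensors.

The disturbance has one component for each word $\sigma$. The sensors in $S_\sigma$ report $w_t^\sigma$, and all sensors report the sums (6), now taken over words. Define

$$\xi_t^r=u_t^r-\sum_\sigma\sigma_{r+1}\,w^\sigma_{t-r},\qquad r=0,\dots,D-1.$$

For statement 2, take $z=\xi$. For statement 1, take one output

$$z_t^\theta=\sum_{r=0}^{D-1}\theta_{r+1}\,\xi^r_{t-D+r}$$

for each $\theta\in\{-1,1\}^D$.

A set of $2s$ ignored sensors contains at most two of the chosen sets. Hence all disturbance components are measured, except possibly two, $w^\sigma$ and $w^{\sigma'}$. Their sum is known from $W^\emptyset$. Let $\ell$ be the length of the common prefix of $\sigma$ and $\sigma'$.

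- For $r<\ell$, the sum suffices to make $\xi^r=0$.
- For $r>\ell$, the data (6) reveal both delayed components, so again $\xi^r=0$ is achieved.
- For $r=\ell$, cancelling the measured components leaves $|\xi_t^\ell|=|w^\sigma_{t-\ell}-w^{\sigma'}_{t-\ell}|$.

This proves $\beta\le2$ and $\beta\le\sqrt2$, respectively.

Now let $w_0^\sigma=1$ be the only nonzero disturbance value, and erase its direct report on $S_\sigma$. Then $u_r^r$ depends only on $\sigma_1,\dots,\sigma_r$. Choose the signs successively so that $\sigma_{r+1}u_r^r\le0$. This gives $|\xi_r^r|\ge1$ for all $r<D$. The energy of $\xi$ is at least $\sqrt D$, and $\max_\theta z_D^\theta\ge D$. ∎

Statement 2 is a pure estimation problem. A factor of the order found in [8] is therefore unavoidable relative to $\beta$.

## VI. Platoon Study

In this section the platoon (1) is used to show why pairs of classes must be examined.

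Let $\Omega_d$ allow attacks on the communication and on every sensor except the distance sensor. Let $\Omega_v$ spare the relative velocity sensor instead. These are the attacks found to be quantifiable in [1]. Assume $\bar\eta,\bar\zeta>0$.

**Proposition 1.** Consider peak harm.

1. For $z=(v_{i-1}-v_i,\,u_i)$ and attacks of unrestricted size, $V(\Omega_d)$ and $V(\Omega_v)$ are finite, but $V(\Omega_d\cup\Omega_v)=\infty$.
2. For $z=(e_i,\,u_i)$, $V(\Omega_d)$ is finite for attacks of unrestricted size. If attacks are bounded by $\bar\Delta$, then $V(\Omega_v)\ge\bar\Delta$.

*Proof.* The state $(e_i,\,v_{i-1}-v_i,\,a_i)$ obeys a controllable linear system driven by $u_i$ and the uniformly bounded signal $a_{i-1}$. Its eigenvalues are real, so sampling preserves controllability. Car $i$ can compute its own state from its inputs.

In $\Omega_d$, the distance samples give $p_{i-1}$ with bounded error. Their differences give $v_{i-1}$ with bounded error. Stabilizing feedback on these estimates keeps the state and input uniformly bounded. In $\Omega_v$, the same argument applies to the subsystem $(v_{i-1}-v_i,\,a_i)$.

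For the lower bounds, let $p^\circ$ be the predecessor's motion for $u_{i-1}=\eta=0$. Let $\theta$ be smooth and zero near the initial time, with

$$|\hat\tau_{i-1}\theta^{(3)}+\ddot\theta|\le\bar\eta.$$

Both motions $p^\circ\pm\theta$ are then admissible with $u_{i-1}=0$.

For statement 1, choose $\theta$ with $\dot\theta\to\infty$. Under the motion $p^\circ+\theta$, add $-2\dot\theta$ to the relative velocity. Under the motion $p^\circ-\theta$, add $2\theta$ to the distance. These scenarios lie in $\Omega_d$ and $\Omega_v$, respectively, and give identical data. Every controller applies the same input in both, while the true relative velocities differ by $2\dot\theta$.

For statement 2, let $\theta$ rise slowly from $0$ to $\bar\Delta$ and stay there, with $|\dot\theta|\le\bar\zeta$. Under the motion $p^\circ\pm\theta$, use the distance attack $\mp\theta$ and the relative velocity noise $\mp\dot\theta$. Both scenarios lie in $\Omega_v$ and give identical data. Their spacing errors eventually differ by $2\bar\Delta$. ∎

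Statement 1 shows that Theorem 1 has no counterpart for $k=1$. The two attacks used differ by a shift of the predecessor's apparent trajectory, which is the mechanism of the stealthy attack in [1].

Statement 2 qualifies the simulation-based finding in [1] that quantifiable attacks do limited harm. In the worst case over bounded noise, their spacing harm is at least the attack bound, however small the positive uncertainty bounds are.

If the distance sensor is protected, Corollary 1 applies. Let a cooperative law have healthy harm $\alpha$, and let a controller using only distance have harm $\mu$. The cooperative law can then run unchanged in healthy operation. The harm stays at most $\alpha+2\mu$ under arbitrary simultaneous attacks on the other four channels, including the transient after an alarm.

## VII. Conclusion

Bounding the harm within each attack class does not bound the harm when the class is unknown. For linear plants with a known input response and seminorm harm, bounding it for each pair of classes does. The worst-case loss from pairs to all $M$ classes is exactly $2(H_M-1)$, and it can be caused by a single attacked sensor. For energy harm the worst-case loss has order $\sqrt{\log M}$.

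The extremal plants have high order and vector-valued sensors, so a particular platoon may incur a much smaller loss. The handover controller also needs a bank of controllers and exact consistency tests, whose size can grow with time. It remains to be determined how much of the guarantee survives when these tests are replaced by observer thresholds such as those of [1].
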